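# Relaxation in infinite convex programming with active constraints: James boundaries and an independence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Banach spaces in which an infinite convex program has the same value as its biconjugate relaxation whenever Slater and continuity conditions hold and the supremum of the constraints is attained. Weak\* sequential density of the space in its bidual is sufficient, and for separable spaces it is necessary. We determine whether it is necessary in general. When attainment is required everywhere, it is not: we construct in ZFC an isometric predual of $\ell_1(\mathfrak c)$ that is not sequentially dense in its bidual, although every James boundary in its dual is strong. When attainment is required only on the domain of the objective, necessity follows from the Proper Forcing Axiom and fails under the Continuum Hypothesis.

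**Keywords:** infinite optimization, biconjugate relaxation, James boundary, minimax theorem, independence.

**MSC:** 90C34, 46B26, 46B10, 03E75.

## 1 Introduction

Passing to the bidual supplies the compactness that a convex problem lacks in a nonreflexive space, but it may lower the optimal value. Let $X$ be a Banach space, let $T$ be a nonempty set, and let $f_t$, $t\in T\cup\{0\}$, be proper convex lower semicontinuous functions on $X$. We compare

$$(\mathcal P)\qquad \inf f_0(x)\quad\text{s.t. } f_t(x)\le0,\ t\in T,\quad x\in X,$$

with

$$(\mathcal P^{**})\qquad \inf f_0^{**}(z)\quad\text{s.t. } f_t^{**}(z)\le0,\ t\in T,\quad z\in X^{**}.$$

The values satisfy $v(\mathcal P^{**})\le v(\mathcal P)$. We call the relaxation *exact* when they agree.

Correa, Hantoute and López [4] show that exactness can fail even if the Slater condition holds and $f:=\sup_{t\in T}f_t$ is continuous. For countable $T$ they close the gap by adding constraints, one of which involves $(\limsup_kf_k)^{**}$. They reduce uncountable systems to countable ones when $X$ is separable.

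In both of their examples with a gap, the supremum defining $f$ is not always attained. In the first this happens at $(1/k)_k\in c_0$, and in the second it follows from James' theorem. So we ask: *in which spaces does attainment make the relaxation exact, with no added constraints and no structure on $T$?*

There are two versions of this property. In (R), attainment is assumed on all of $X$. In (R$_c$), it is assumed only on $\operatorname{dom}f_0$, which is the natural hypothesis when $f_0$ encodes a constraint set. The expected answer in both cases is

> **(S)** every element of $X^{**}$ is the weak\* limit of a sequence in $X$.

Indeed, we show that (R) holds exactly when every James boundary of every weak\* compact convex subset of $X^*$ is strong. It is known that (S) implies this boundary property; see [1, Proposition 5.5], where the result is traced to Efremov. For separable spaces the two are equivalent, by results of Godefroy [7], Haydon [9], and Odell and Rosenthal [16]. Nonseparable spaces are studied in [2, 3, 8, 10]. As far as we know, the question of the general converse goes back to Granero and Hernández [8, 10], who call the boundary property *super-(P)*, and it has remained open.

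We prove that (S) $\Rightarrow$ (R$_c$) $\Rightarrow$ (R), and we obtain the following answers.

* **(R) does not imply (S), in ZFC** (Theorem 7). The counterexample has dual $\ell_1(\mathfrak c)$. It also shows that the boundary property does not pass to subspaces.
* **Whether (R$_c$) implies (S) is independent of ZFC**, provided the Proper Forcing Axiom (PFA) is consistent. The implication fails under the Continuum Hypothesis (Theorem 9) and holds under PFA (Theorem 10).

Both counterexamples adapt known methods for refining the topology of the reals [5, 12, 19]. We attach signs to the convergent sequences. This forces weak\* compact sets to contain certain reflected points, and these points rule out a gap. Other preduals of $\ell_1(\omega_1)$ with unusual properties were obtained by forcing in [14].

Section 2 collects the tools. Section 3 relates exactness to biconjugate calculus, minimax equalities and boundaries. Section 4 contains the ZFC construction and Section 5 the independence theorem. Section 6 summarizes the results.

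## 2 Notation and preliminary results

Spaces are real, and we regard $X$ as a subspace of $X^{**}$. The closed unit ball is $B_X$. The weak\* closure of a set $A$, in $X^*$ or in $X^{**}$, is $\overline A^{\,*}$. We write $\mathrm I_A$ for the indicator function of convex analysis and $1_A$ for the $\{0,1\}$-valued characteristic function. Continuous affine functions on $X$ are extended weak\* continuously to $X^{**}$.

Let $\Gamma_0(X)$ be the class of proper convex lower semicontinuous (lsc) functions. For $g\in\Gamma_0(X)$, the biconjugate $g^{**}$ is the weak\* lsc hull of $g$ in $X^{**}$. Thus $g^{**}=g$ on $X$, $\inf g^{**}=\inf g$, and $\mathrm I_D^{**}=\mathrm I_{\overline D^{*}}$ for nonempty closed convex $D$. If one of $g,h\in\Gamma_0(X)$ is finite and continuous at a point of the domain of the other, then (see [4, Section 2])

$$(g+h)^{**}=g^{**}+h^{**}.\tag{1}$$

For a nonempty bounded set $B\subset X^*$, put $\sigma_B(z):=\sup_{b\in B}\langle z,b\rangle$ for $z\in X^{**}$. We say that $B$ is *attaining on* $D\subset X$ if this supremum is attained at each point of $D$.

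A subset $B$ of a weak\* compact convex set $K\subset X^*$ is a (James) *boundary* of $K$ if every $x\in X$ attains its maximum over $K$ at a point of $B$. It is *strong* if its norm closed convex hull is $K$.

Let $D\subset X$ and $B\subset X^*$ be nonempty, bounded and convex. The minimax theorem [6] gives

$$\sup_{b\in B}\inf_{x\in D}\langle x,b\rangle=\min_{z\in\overline D^{*}}\sigma_B(z).\tag{2}$$

When $B$ is weak\* compact, it also gives the following equality, which can fail in general:

$$\sup_{b\in B}\inf_{x\in D}\langle x,b\rangle=\inf_{x\in D}\sigma_B(x).\tag{3}$$

We use four more classical results.

* **Simons [18].** If $(x_n)\subset X$ is bounded and a bounded set $B\subset X^*$ is attaining on $\overline{\operatorname{co}}\{x_n\}$, then $\inf_{\operatorname{co}\{x_n\}}\sigma_B\le\sup_{b\in B}\limsup_n\langle x_n,b\rangle$.
* **Odell and Rosenthal [16].** A separable space containing no copy of $\ell_1$ has (S).
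* **Haydon [9].** If $X$ contains a copy of $\ell_1$, then the extreme points of some weak\* compact convex subset of $X^*$ form a boundary that is not strong.
* **Phelps [17].** In a space with the Radon–Nikodým property, such as $\ell_1(\Gamma)$, each nonempty closed bounded convex set is the closed convex hull of its strongly exposed points.

The next lemma is a standard application of Simons' inequality.

**Lemma 1.** *Let $D\subset X$ be nonempty, closed, bounded and convex, and let $B\subset X^*$ be bounded, convex and attaining on $D$. If $D$ lies in a closed subspace with (S), then (3) holds.*

**Proof.** Let $z\in\overline D^{\,*}$. By hypothesis, $z$ is the weak\* limit of a sequence $(y_n)\subset X$. The weak\* closures of $D$ and of $\operatorname{co}\{y_k:k\ge n\}$ both contain $z$. By the separation theorem, these two convex sets are at distance zero. Choose $x_n\in D$ within $1/n$ of the second one. Then $x_n\to z$ weak\*, and Simons' inequality gives $\inf_D\sigma_B\le\sigma_B(z)$. Now apply (2). ∎

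## 3 Relaxation theory with active constraints

All the functions $f_t$ belong to $\Gamma_0(X)$. We put

$$f:=\sup_{t\in T}f_t,\qquad T(x):=\{t\in T: f_t(x)=f(x)<+\infty\}.$$

The regularity conditions below are those of the main theorem of [4].

**Definition 1.** The program $(\mathcal P)$ is *regular* if $f<0$ at some point of $\operatorname{dom}f_0$, and $f$ is finite and continuous at some point of $\operatorname{dom}f_0$.

The space $X$ has **(R)** if the relaxation is exact for every regular program with $T(x)\neq\emptyset$ for all $x\in X$.

It has **(R$_c$)** if the relaxation is exact for every regular program with $T(x)\ne\emptyset$ for all $x\in\operatorname{dom}f_0$.

**Theorem 2.** *The following are equivalent.*

(a) *$X$ has (R$_c$).*

(b) *Whenever $f=\sup_tf_t$ is finite on $X$ and $T(x)\ne\emptyset$ on a nonempty closed convex set $D$, we have $f^{**}=\sup_tf_t^{**}$ on $\overline D^{\,*}$.*

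(c) *Equality (3) holds whenever $D$ is nonempty, closed, bounded and convex, and $B$ is bounded, convex and attaining on $D$.*

*The following are also equivalent.*

(a′) *$X$ has (R).*

(b′) *Statement (b) holds for $D=X$.*

(c′) *Every boundary of every weak\* compact convex subset of $X^*$ is strong.*

**Proof.** *(a)⇒(b) and (a′)⇒(b′).* The function $f$ is continuous, being finite, convex and lsc. Put $g:=\sup_tf_t^{**}\le f^{**}$, and suppose that $g(z)<f^{**}(z)$ for some $z\in\overline D^{\,*}$. Then $z\notin X$ and $g(z)\in\mathbb R$. Some continuous affine minorant of $f$ exceeds $g(z)$ at $z$. Subtracting it from every $f_t$, we may assume that $f\ge0>g(z)$.

Fix $x_0\in D$. Since $z\neq x_0$, there is a continuous affine function $\ell$ with $\ell(x_0)>f(x_0)$ and $\ell(z)=g(z)$. Consider the program with objective $\ell+\mathrm I_D$ and constraints $f_t-\ell\le0$. It is regular and has the same sets $T(x)$. Its feasible points satisfy $\ell\ge f\ge0$, so its value is nonnegative. However, $z$ is feasible for the relaxation and has objective value $g(z)<0$. This contradicts (a), or (a′) when $D=X$.

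*(b)⇒(c).* Apply (b) to the family $B$ of linear functions, for which $f=\sigma_B|_X$. For $z\in\overline D^{\,*}$, (1) gives

$$\sigma_B(z)=f^{**}(z)=(f+\mathrm I_D)^{**}(z)\ge\inf_D\sigma_B.\tag{4}$$

Hence (3) follows from (2).

*(b′)⇒(c′).* If $B$ is a boundary of $K$ and $f=\sigma_B|_X$, then $f^{**}=\sigma_K$. So (b′) gives $\sigma_B=\sigma_K$ on $X^{**}$, and $B$ is strong by the separation theorem.

*(c)⇒(a) and (c′)⇒(a′).* Let $(\mathcal P)$ be regular, with $T(x)\ne\emptyset$ on $\operatorname{dom}f_0$. Moving a Slater point slightly towards a continuity point and translating, we may assume that $0\in\operatorname{dom}f_0$, $f(0)<0$, and $f$ is continuous at $0$. Define

$$C:=\{x\in X:f(x)\le0\},\qquad F:=\{z\in X^{**}:f_t^{**}(z)\le0\text{ for all }t\in T\},$$

$$K:=\{u\in X^*:u\le1\text{ on }C\},\qquad B:=\{u\in X^*:u\le1\text{ on }F\}.$$

Then $K$ is weak\* compact and convex. Since $C\subset F$, the set $B$ is a norm closed convex subset of $K$ containing $0$.

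*Claim. If $f(x)>0$ and $T(\cdot)\ne\emptyset$ on the segment $[0,x]$, then some $b\in B$ satisfies $\langle x,b\rangle=\sigma_K(x)>1$.*

On this segment $f$ is finite, convex and lsc, hence continuous. Thus $f(y)=0$ for some $y=x/\tau$ with $\tau>1$. The point $y$ is interior to $\operatorname{dom}f$. Take $t\in T(y)$. As $f_t\le f$, the function $f_t$ is continuous at $y$ and has a subgradient $u$ there. Consequently

$$f_t^{**}(z)\ge\langle z-y,u\rangle\qquad(z\in X^{**}).$$

Taking $z=0$ shows that $\langle y,u\rangle>0$. Taking $z\in F$ then shows that $b:=u/\langle y,u\rangle$ belongs to $B$. Finally, $\langle x,b\rangle=\tau\ge\sigma_K(x)$ because $y\in C$. The claim follows.

Suppose that $v(\mathcal P^{**})<\alpha<v(\mathcal P)$, and choose $z\in F$ with $f_0^{**}(z)<\alpha$. By convexity, $f_0^{**}(\lambda z)<\alpha$ for some $\lambda\in(0,1)$. Take $R>\|z\|$ and put

$$D:=\{x\in RB_X:f_0(x)\le\alpha\}.$$

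By (1), $(f_0+\mathrm I_{RB_X})^{**}(\lambda z)<\alpha$, so $\lambda z\in\overline D^{\,*}$. Hence $D\neq\emptyset$, and the left side of (3) is at most $\lambda$.

Every $x\in D$ has $f(x)>0$ and $[0,x]\subset\operatorname{dom}f_0$. By the claim, $B$ is attaining on $D$ and the right side of (3) is at least $1$. Thus (3) fails, contradicting (c).

If $T(x)\neq\emptyset$ on all of $X$, then $B$ is moreover a boundary of $K$. Indeed, either the claim applies to a positive multiple of $x$, or the ray through $x$ lies in $C$ and $\sigma_K(x)=0$ is attained at $0\in B$. So (c′) gives $B=K$. Then $B$ is weak\* compact and (3) holds, again a contradiction. ∎

**Corollary 3.** *We have (S) $\Rightarrow$ (R$_c$) $\Rightarrow$ (R). Property (R$_c$) passes to closed subspaces, and a space with (R) contains no copy of $\ell_1$.*

**Proof.** The first implication follows from Lemma 1 and Theorem 2, and the second from the definitions.

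Let $Y\subset X$ be a closed subspace and let $B\subset MB_{Y^*}$ be convex. By the Hahn–Banach theorem, $B$ is the set of restrictions of the bounded convex set $\{u\in MB_{X^*}:u|_Y\in B\}$. So (c) passes to $Y$.

The last assertion follows from (c′) and Haydon's theorem. ∎

With the Odell–Rosenthal theorem, this shows that the three properties coincide for separable spaces. In nonseparable spaces there is a second obstruction besides $\ell_1$.

**Example 1.** Let $I$ be uncountable and let $(u_\xi)_{\xi\in I}\subset X^*$ be bounded. Assume that

$$(\langle x,u_\xi\rangle)_{\xi}\in c_0(I)\ \text{ for all }x\in X,\qquad \langle z,u_\xi\rangle=1\ \text{ for some }z\in X^{**}\text{ and all }\xi.$$

Each element of $c_0(I)$ vanishes somewhere, so it has a largest coordinate, which is nonnegative. Hence $f:=\max_\xi u_\xi\ge0$ and $f^{**}\ge0$, whereas $\sup_\xi\langle -z,u_\xi\rangle=-1$. By Theorem 2, $X$ fails (R). In particular, $c_0(I)$ fails (R).

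## 4 Sequential density is not necessary

Let $\Delta:=\{0,1\}^{\mathbb N}$ be the Cantor set with its usual metric. For a function $h$ on $\Delta$, put $\operatorname{supp}h:=\{h\ne0\}$.

**Definition 2.** A *coherent family* on $\Gamma\subset\Delta$ consists of functions $h_\alpha:\Delta\to\{-1,0,1\}$, $\alpha\in\Gamma$, such that:

* $h_\alpha(\alpha)=1$, and $\operatorname{supp}h_\alpha$ is a countable closed subset of $\Delta$ contained in $\Gamma$;
* if $\beta\in\operatorname{supp}h_\alpha$, then $h_\alpha=h_\alpha(\beta)h_\beta$ on a neighbourhood of $\beta$.

The union of a chain of coherent families is coherent. The next lemma adds one point.

**Lemma 4.** *Take a coherent family on $\Gamma$ and a point $\alpha\in\Delta\setminus\Gamma$. Let $(\beta_k)$ be a sequence of distinct points of $\Gamma$ which is empty, finite, or convergent to $\alpha$, and let $s_k\in\{-1,1\}$. Then the family extends to $\Gamma\cup\{\alpha\}$ with $h_\alpha(\beta_k)=s_k$ for all $k$.*

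**Proof.** Choose pairwise disjoint clopen sets $U_k\ni\beta_k$ that omit $\alpha$, with diameters tending to zero if the sequence is infinite. Put

$$h_\alpha:=1_{\{\alpha\}}+\sum_ks_k1_{U_k}h_{\beta_k}.$$

Its support is countable. It is also closed, because the sets $U_k$ can accumulate only at $\alpha$. The second condition of Definition 2 is trivial at $\alpha$, and on $U_k$ it is inherited from $h_{\beta_k}$. ∎

The *space associated with* a coherent family is

$$X:=\overline{\operatorname{span}}\{1_Uh_\alpha:\ \alpha\in\Gamma,\ U\subset\Delta\text{ clopen}\}\subset\ell_\infty(\Delta).$$

For $\gamma\in\Gamma$, let $\delta_\gamma\in X^*$ be evaluation at $\gamma$.

**Lemma 5.** *Let $\Gamma$ be uncountable.*

(i) *Every $x\in X$ has countable support.*

(ii) *Let $(\gamma_j)\subset\Gamma$ be a net converging to $\alpha\in\Delta$. If $\alpha\in\Gamma$ and $h_\alpha(\gamma_j)=s$ for all $j$, then $\delta_{\gamma_j}\to s\delta_\alpha$ weak\*. If $\alpha\notin\Gamma$, then $\delta_{\gamma_j}\to0$ weak\*.*

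(iii) *The map $c\mapsto\sum_\gamma c(\gamma)\delta_\gamma$ is an isometry of $\ell_1(\Gamma)$ onto $X^*$.*

(iv) *Every closed separable subspace of $X$ has (S), but $X$ does not.*

**Proof.** Assertion (i) is clear. By Definition 2, each generator $x=1_Uh_\beta$ equals $x(\alpha)h_\alpha$ near $\alpha$ if $\alpha\in\Gamma$, and vanishes near $\alpha$ otherwise. Since the evaluations are uniformly bounded, (ii) follows.

For (iii), take distinct $\alpha_1,\dots,\alpha_n\in\Gamma$, disjoint clopen sets $U_i\ni\alpha_i$, and signs $s_i$. Then

$$x:=\sum_is_i1_{U_i}h_{\alpha_i}\quad\text{satisfies}\quad\|x\|=1\ \text{ and }\ x(\alpha_i)=s_i.\tag{5}$$

Hence the map is isometric.

By (ii) and the compactness of $\Delta$, the set $L:=\{0\}\cup\{\pm\delta_\gamma:\gamma\in\Gamma\}$ is weak\* compact. Since $X$ embeds isometrically in $C(L)$, every functional on $X$ is represented by a Radon measure on $L$. The relatively open sets $\{u\in L:|\langle h_\alpha,u\rangle|>1/2\}$ cover $L\setminus\{0\}$, and each of them is countable. So the compact subsets of $L\setminus\{0\}$ are countable, and every Radon measure on $L$ is concentrated on a countable set. This proves surjectivity.

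For (iv), the elements of a separable subspace $Y$ are supported in one countable set $\Gamma_0\subset\Gamma$. Thus $Y^*$ is a quotient of $\ell_1(\Gamma_0)$, so $B_{Y^{**}}$ is weak\* metrizable and $Y$ has (S). By (i), the constant function $1\in\ell_\infty(\Gamma)=X^{**}$ is not the weak\* limit of a sequence in $X$. ∎

A *disjoint family* is a set of $n$-tuples, for a fixed $n\ge1$, such that each tuple has distinct coordinates and different tuples have no point in common.

**Lemma 6.** *There is a coherent family on $\Gamma=\Delta$ with the following properties.*

(i) *$h_\gamma=1_{\{\gamma\}}$ for $\mathfrak c$ many points $\gamma$.*

(ii) *For each uncountable disjoint family $E\subset\Delta^n$, there are a tuple $\alpha$ with distinct coordinates and a sequence $(\beta^k)\subset E$ such that $\beta^k\to\alpha$ and $h_{\alpha_i}(\beta_i^k)=(-1)^k$ for all $i,k$.*

**Proof.** Let $\mathcal E$ be the collection of all nonempty countable disjoint families without isolated points, in all powers $\Delta^n$. Then $|\mathcal E|=\mathfrak c$. Every uncountable disjoint family contains a member of $\mathcal E$: discard the countably many members that are not condensation points, and take a countable dense subset of the rest.

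The closure of each $E\in\mathcal E$ contains a disjoint family of cardinality $\mathfrak c$. To see this, construct clopen boxes $V_s\subset\Delta^n$ that meet $E$, indexed by finite binary words, with $V_{s0},V_{s1}\subset V_s$. Require the $n2^m$ sides of the boxes of level $m\geq1$ to be pairwise disjoint and of diameter at most $2^{-m}$. This is possible because a clopen box meeting $E$ contains two members of $E$, whose $2n$ coordinates are distinct. The infinite branches give the required family.

Enumerate $\mathcal E=\{E_\eta:\eta<\mathfrak c\}$. We build the coherent family by recursion, adding countably many points at each stage. Thus fewer than $\mathfrak c$ points are present at any stage.

At stage $\eta$, first add all coordinates of members of $E_\eta$ that are not yet present, and one further point. For these points put $h_\gamma=1_{\{\gamma\}}$.

By the preceding paragraphs, some $\alpha\in\overline{E_\eta}$ has distinct coordinates, none of them present. In particular $\alpha\notin E_\eta$, so there are distinct $\beta^k\in E_\eta$ converging to $\alpha$. Add each $\alpha_i$ by Lemma 4, using the sequence $(\beta^k_i)_k$ and the signs $(-1)^k$.

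When the recursion ends, put $h_\gamma=1_{\{\gamma\}}$ for all remaining points. ∎

We can now prove the first main result.

**Theorem 7.** *There is a Banach space $X$ of density $\mathfrak c$, with $X^*$ isometric to $\ell_1(\mathfrak c)$, which has (R) and fails (S). Thus every boundary of every weak\* compact convex subset of $X^*$ is strong. Moreover, $X$ contains $c_0(\mathfrak c)$ isometrically and fails (R$_c$).*

**Proof.** Let $X$ be associated with the family of Lemma 6. By Lemma 5, $X^*=\ell_1(\Delta)$ and (S) fails. By Lemma 6(i), $X$ contains $c_0(\mathfrak c)$. So its density is $\mathfrak c$, and (R$_c$) fails by Corollary 3 and Example 1. It remains to verify (c′).

Suppose that $B$ is a boundary of $K$ that is not strong. Replacing $B$ by its norm closed convex hull, we may assume that $B$ is closed and convex, with $B\ne K$. By Phelps' theorem, some strongly exposed point of $K$ lies outside $B$. After a translation, this point is $0$. Then $d:=\operatorname{dist}(0,B)>0$, and some $z\in X^{**}$ satisfies

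$$z\le0\text{ on }K,\qquad k_j\in K\text{ and }\langle z,k_j\rangle\to0\ \Longrightarrow\ \|k_j\|\to0.\tag{6}$$

Fix $\varepsilon\in(0,d/4)$.

*Step 1. For each countable $\Gamma_0\subset\Delta$, some $b\in B$ satisfies $\sum_{\gamma\in\Gamma_0}|b(\gamma)|<\varepsilon$.* (Compare [3, Theorem 5.4].)

Enlarge $\Gamma_0$ to a countable set that contains $\operatorname{supp}h_\alpha$ whenever it contains $\alpha$. Let $Y$ be the closed span of the generators $1_Uh_\alpha$ with $\alpha\in\Gamma_0$. This subspace is separable, and (5) gives

$$\|b|_Y\|=\sum_{\gamma\in\Gamma_0}|b(\gamma)|\qquad(b\in X^*).$$

Since $\sigma_B=\sigma_K\ge0$ on $X$, Lemma 1 with $D=B_Y$ yields $\inf_{b\in B}\|b|_Y\|=0$.

*Step 2. There is $v\in X^*$ with $\|v\|>d-\varepsilon$ and $\pm v\in K+\varepsilon B_{X^*}$.*

Apply Step 1 recursively for $\xi<\omega_1$, each time to the union of the supports chosen so far. We obtain $b_\xi\in B$ and finitely supported rational vectors $v_\xi$, with pairwise disjoint supports, such that $\|b_\xi-v_\xi\|<\varepsilon$. In particular, $\|v_\xi\|>d-\varepsilon$.

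Uncountably many of these vectors have the form $\sum_{i=1}^nc_i\delta_{\beta_i}$ with the same $n$ and the same $c_1,\dots,c_n$. The corresponding tuples $\beta$ form a disjoint family. Take $\alpha$ and $(\beta^k)$ from Lemma 6(ii), and put $v:=\sum_ic_i\delta_{\alpha_i}$. Then $\|v\|=\sum_i|c_i|>d-\varepsilon$.

By Lemma 5(ii), the vectors $\sum_ic_i\delta_{\beta^k_i}$ converge weak\* to $v$ along even $k$ and to $-v$ along odd $k$. They belong to the weak\* compact set $K+\varepsilon B_{X^*}$, and hence so do $\pm v$.

*Step 3.* Choose $k^\pm\in K$ within $\varepsilon$ of $\pm v$. Then $\|k^+\|>d/2$, while

$$0\ge\langle z,k^+\rangle\ge\langle z,k^++k^-\rangle\ge-2\varepsilon\|z\|.$$

Letting $\varepsilon\to0$ contradicts (6). ∎

**Remark 1.** The space $X$ and its subspace $c_0(\mathfrak c)$ have isometric duals, and only $X$ has (R). So (R) is neither inherited by subspaces nor determined by the dual space.

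## 5 Relationship with the axioms of set theory

We turn to (R$_c$). For $a,a'\in\mathbb N^{\mathbb N}$, write $a<^*a'$ if $a(m)<a'(m)$ for all large $m$. The cardinal $\mathfrak b$ is the least size of a $<^*$-unbounded family. The Continuum Hypothesis implies $\mathfrak b=\omega_1$.

In Lemma 6 the limit tuple need not belong to $E$. For (R$_c$) we need it to belong to $E$, and $\mathfrak b=\omega_1$ makes this possible. The sets $H(\alpha)$ below and their combinatorial property are due to Todorcevic [19, Chapter 2]. We include a proof.

**Lemma 8.** *Assume $\mathfrak b=\omega_1$. There are a set $\Gamma\subset\Delta$, identified with $\omega_1$, and a coherent family on $\Gamma$ with the following property. Every uncountable disjoint family $E\subset\Gamma^n$ of increasing tuples contains a tuple $\alpha$ and a sequence $\beta^k\to\alpha$ such that $h_{\alpha_i}(\beta^k_i)=-1$ for all $i,k$.*

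**Proof.** Choose a $<^*$-increasing unbounded sequence $(a_\alpha)_{\alpha<\omega_1}$ of strictly increasing functions. Each of its uncountable subfamilies is unbounded. Identify $\alpha$ with the characteristic function of the range of $a_\alpha$. This defines $\Gamma\subset\Delta$.

Fix injections $\rho_\alpha:\alpha\to\mathbb N$ such that, for $\theta<\alpha$, the maps $\rho_\alpha|_\theta$ and $\rho_\theta$ differ at only finitely many points. They exist in ZFC, by the usual construction of an Aronszajn tree [13, Chapter II, §5]. Put

$$\chi(\beta,\alpha):=\min\{m:a_\beta(m)\ne a_\alpha(m)\},\qquad H(\alpha):=\{\beta<\alpha:\rho_\alpha(\beta)\le a_\alpha(\chi(\beta,\alpha))\}.$$

For each $m$, only finitely many $\beta\in H(\alpha)$ have $\chi(\beta,\alpha)\le m$. So $H(\alpha)$ is finite or is a sequence converging to $\alpha$ in $\Delta$. Define $h_\alpha$ recursively by Lemma 4, with $h_\alpha=-1$ on $H(\alpha)$.

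For tuples, write $\beta\prec\alpha$ if $\beta_i\in H(\alpha_i)$ for all $i$.

*Claim. Every $E$ as in the statement contains tuples $\beta\prec\alpha$.*

Regard $E$ as a subset of $(\mathbb N^{\mathbb N})^n$, and take a countable dense subset $E_0\subset E$. Let $\theta<\omega_1$ exceed all coordinates of members of $E_0$. There are only countably many possible restrictions $\rho_\gamma|_\theta$ with $\gamma>\theta$. Hence we can find an uncountable $E_1\subset E$, maps $\varphi_i:\theta\to\mathbb N$ and an integer $m_0$ such that, for all $\alpha\in E_1$, $i\le n$ and $m\ge m_0$,

$$\alpha_i>\theta,\qquad\rho_{\alpha_i}|_\theta=\varphi_i,\qquad a_{\alpha_1}(m)\le a_{\alpha_i}(m).$$

By unboundedness, there are $m\ge m_0$ and tuples $\alpha^k\in E_1$ with $a_{\alpha^k_1}(m)\to\infty$. It follows that $a_{\alpha^k_i}(m)\to\infty$ for every $i$. Pass to a subsequence so that each sequence $(a_{\alpha_i^k}(j))_k$, for $i\le n$ and $j\le m$, is constant or tends to infinity. Let $m_i$ be the least $j$ for which it tends to infinity.

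By density, there is $\beta\in E_0$ such that $a_{\beta_i}$ agrees with $a_{\alpha_i^k}$ below $m_i$, for all $i$ and $k$. For large $k$ and all $i$, we have

$$\chi(\beta_i,\alpha^k_i)=m_i,\qquad\rho_{\alpha^k_i}(\beta_i)=\varphi_i(\beta_i)\le a_{\alpha_i^k}(m_i).$$

Thus $\beta\prec\alpha^k$, which proves the claim.

If the conclusion of the lemma failed, each $\alpha\in E$ would have a clopen neighbourhood in $\Delta^n$ containing no $\beta\in E$ with $\beta\prec\alpha$. Uncountably many tuples would share the same neighbourhood, and they would contradict the claim. ∎

**Theorem 9.** *If $\mathfrak b=\omega_1$, there is an isometric predual of $\ell_1(\omega_1)$ which has (R$_c$) and fails (S).*

**Proof.** Let $X$ be associated with the family of Lemma 8. By Lemma 5, only (R$_c$) needs proof.

Take $D$ and $B$ as in Theorem 2(c), scaled so that $D\subset B_X$, and put $K:=\overline B^{\,*}$. The biconjugate of $\sigma_B|_X$ is $\sigma_K$. By the computation in (4) and by (2), it suffices to prove that $\sigma_B(z)=\sigma_K(z)$ for every $z\in\overline D^{\,*}$.

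Fix such a $z$ and $\varepsilon>0$. Translating $B$ changes neither the attainment hypothesis nor the difference $\sigma_K(z)-\sigma_B(z)$. We may therefore assume that

$$0\in K,\qquad\sigma_K(z)<\varepsilon.$$

In particular, $\sigma_B\ge0$ on $X$.

Since $X$ has density $\omega_1$, the set $D$ is an increasing union of nonempty separable closed convex sets $D_\xi$, $\xi<\omega_1$. By Lemmas 1 and 5(iv), there are $b_\xi\in B$ with $b_\xi>-\varepsilon$ on $D_\xi$. Choose finitely supported rational vectors $w_\xi$ with $\|b_\xi-w_\xi\|<\varepsilon$.

By the delta-system lemma, there is an uncountable $I\subset\omega_1$ such that

$$w_\xi=r+v_\xi,\qquad v_\xi=\sum_{i=1}^nc_i\delta_{\gamma^\xi_i}\qquad(\xi\in I).$$

Here $r$, $n$ and the $c_i$ are fixed, and the increasing tuples $\gamma^\xi$ are pairwise disjoint. We allow $n=0$.

Each $x\in D$ has countable support. Hence there is $\xi\in I$ with $x\in D_\xi$ and $\langle x,v_\xi\rangle=0$, and so $\langle x,r\rangle\ge-2\varepsilon$. Passing to the weak\* closure, we get

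$$\langle z,r\rangle\ge-2\varepsilon.\tag{7}$$

By Lemmas 8 and 5(ii), there is $\xi\in I$ such that $-v_\xi$ lies in the weak\* closure of $\{v_\zeta:\zeta\in I\}$. This is trivial if $n=0$. Consequently $r-v_\xi\in K+\varepsilon B_{X^*}$, and

$$\langle z,r-v_\xi\rangle<2\varepsilon.\tag{8}$$

Since $w_\xi=2r-(r-v_\xi)$, relations (7) and (8) give $\langle z,w_\xi\rangle>-6\varepsilon$. Therefore $\sigma_B(z)\ge\langle z,b_\xi\rangle>-7\varepsilon$, and

$$0\le\sigma_K(z)-\sigma_B(z)<8\varepsilon.$$

As $\varepsilon$ was arbitrary, the difference is zero. ∎

For the opposite direction we use three consequences of PFA.

* **(P1)** Suppose that $\omega_1$ subsets of a countable set are given, and that any finitely many of them have infinite intersection. Then some infinite set is contained modulo a finite set in each of them. Also, $\mathfrak b>\omega_1$. See [11].
* **(P2)** Let $\mathcal I$ be an ideal of countable subsets of $\omega_1$ containing all finite sets. Suppose that it is a *P-ideal*: any countably many members are contained modulo finite sets in a single member. Then there is an uncountable $J\subset\omega_1$ such that either every countable subset of $J$ belongs to $\mathcal I$, or no infinite subset of $J$ does. This is a case of the P-ideal dichotomy [20].
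* **(P3)** Let $Y$ be a Banach space. Suppose that, for every convex $A\subset B_{Y^*}$, each point of $\overline A^{\,*}$ lies in the weak\* closure of a countable subset of $A$. Then the same holds for every $A\subset B_{Y^*}$. This is due to Martínez-Cervantes and Poveda [15].

The use of (P2) to extract $c_0$-families of functionals comes from Todorcevic [21]. We claim no priority for the last sentence of the next theorem, which may overlap with results in [10].

**Theorem 10.** *Assume PFA. For every Banach space $X$, the following are equivalent:*

(i) *$X$ has (S);*

(ii) *$X$ has (R$_c$);*

(iii) *every closed subspace of $X$ has (R).*

*If $X$ has density at most $\omega_1$, they are also equivalent to (R).*

**Proof.** Corollary 3 gives (i)⇒(ii)⇒(iii). Assume (iii), and suppose that $z\in X^{**}$ is not the weak\* limit of a sequence in $X$.

*Step 1: reduction to density $\omega_1$.* By Corollary 3, $X$ contains no copy of $\ell_1$. By the Odell–Rosenthal theorem, $z\notin Z^{\perp\perp}$ for every separable subspace $Z\subset X$. So some $u\in Z^\perp$ satisfies $\langle z,u\rangle=1$.

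Construct recursively increasing closed separable subspaces $Y_\xi$ and functionals $u_\xi\in Y_\xi^\perp$ with $\langle z,u_\xi\rangle=1$, for $\xi<\omega_1$. When choosing $Y_\xi$, include in it, for each finite $G\subset\xi$, a vector $x_G$ such that

$$\|x_G\|\le\|z\|+1,\qquad\langle x_G,u_\zeta\rangle=1\quad(\zeta\in G).$$

Such vectors exist by Helly's lemma.

The subspace $Y:=\bigcup_\xi Y_\xi$ is closed and has density at most $\omega_1$. From now on we restrict the $u_\xi$ to $Y$. A weak\* cluster point $z'\in Y^{**}$ of the net $(x_G)$ satisfies $\langle z',u_\xi\rangle=1$ for all $\xi$. Each $y\in Y$ is annihilated by all but countably many $u_\xi$. After passing to an uncountable subfamily and reindexing, we may assume that the $u_\xi$ are uniformly bounded.

*Step 2: (P3) applies to $Y$.* Let $A\subset B_{Y^*}$ be nonempty and convex, and let $B$ be the union of the weak\* closures of its countable subsets. Then $B$ is convex and norm closed. It is also a boundary of $\overline A^{\,*}$, because it contains the cluster points of every maximizing sequence in $A$. Since $Y$ has (R), Theorem 2 gives $B=\overline A^{\,*}$.

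*Step 3: the dichotomy.* Let $\mathcal N$ consist of the sets

$$\{\xi<\omega_1:|\langle y,u_\xi\rangle|\ge1/k\},$$

where $k\ge1$ and $y$ ranges over a dense subset of $Y$ of size at most $\omega_1$. Let $\mathcal I$ be the ideal of countable sets having finite intersection with every $N\in\mathcal N$.

This is a P-ideal. Indeed, take $A_j\in\mathcal I$ for $j\in\mathbb N$, and enumerate each $A_j$. For $N\in\mathcal N$, choose $\psi_N(j)$ so that $N\cap A_j$ lies among the first $\psi_N(j)$ elements of $A_j$. As $\mathfrak b>\omega_1$, some $\psi$ eventually dominates every $\psi_N$. Remove the first $\psi(j)$ elements from each $A_j$. The union of the remaining sets belongs to $\mathcal I$ and contains each $A_j$ modulo a finite set.

Take $J$ from (P2), and suppose first that no infinite subset of $J$ belongs to $\mathcal I$. By Step 1, $0$ lies in the weak\* closure of $\{u_\xi:\xi\in J\}$. By Step 2 and (P3), it lies in the closure of $\{u_\xi:\xi\in A\}$ for some countable $A\subset J$. No $u_\xi$ is zero, so any finitely many of the sets $A\setminus N$, $N\in\mathcal N$, have infinite intersection. Now (P1) gives an infinite subset of $A$ in $\mathcal I$, a contradiction.

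Hence every countable subset of $J$ belongs to $\mathcal I$, and so $J\cap N$ is finite for all $N\in\mathcal N$. By density and boundedness, $(\langle y,u_\xi\rangle)_{\xi\in J}\in c_0(J)$ for every $y\in Y$. Example 1, applied with $z'$, shows that $Y$ fails (R). This contradicts (iii).

If $X$ has density at most $\omega_1$, we can arrange $Y=X$ in Step 1. The argument then uses (R) only for $X$ itself. ∎

**Corollary 11.** *If ZFC + PFA is consistent, then the statement "a Banach space has (R$_c$) if and only if it has (S)" is independent of ZFC. The same is true with (R$_c$) replaced by "every closed subspace has (R)".*

**Proof.** Both statements hold under PFA, by Theorem 10. Both fail under the Continuum Hypothesis, by Theorem 9 and Corollary 3. ∎

PFA is consistent if the existence of a supercompact cardinal is [11].

## 6 Conclusions

1. In a space with (S), a regular program has an exact biconjugate relaxation whenever the supremum of its constraints is attained on the domain of the objective. The index set is arbitrary and no constraints need to be added.

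2. Exactness for all such programs is equivalent to the minimax equality (3) under attainment on one side. When attainment is assumed everywhere, exactness is equivalent to the rule $(\max_tf_t)^{**}=\sup_tf_t^{**}$, and to all James boundaries being strong.

3. The boundary property does not imply (S). In the ZFC counterexample, a gap reappears once programs are posed on a suitable closed subspace.

4. When constraint sets are allowed, (S) characterizes exactness under PFA and does not characterize it if $\mathfrak b=\omega_1$.

5. By Theorem 10, the density $\mathfrak c$ in Theorem 7 cannot be replaced by $\omega_1$ in ZFC, provided PFA is consistent. We do not know an intrinsic ZFC description of (R) or (R$_c$) beyond Theorem 2.
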